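# Uniform approximation of bandlimited functions by deep ReLU networks via triangle waves

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen and Liu bounded the size of a deep ReLU network that approximates a bandlimited function in the $L_\infty$ sense. This note gives a short proof of their theorem, with fewer nodes and with a depth independent of the accuracy. We write the function as an average of triangle waves, which ReLU networks compute exactly, and then sample this average. The only result quoted in the proof is Hoeffding's inequality for scalar random variables.

**Keywords:** bandlimited functions; triangle waves; deep ReLU networks; approximation complexity

**Mathematics Subject Classification:** 41A30, 41A63

## 1. Introduction

Since the work of Barron [1], sampling a Fourier integral has been a standard way to construct small neural networks in high dimension. We consider a bounded set $D\subset\mathbb R^d$ and a bandlimited function $f:D\to\mathbb R$, that is,

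$$f(x)=\int_{[-M,M]^d}\hat f(w)e^{2\pi i w\cdot x}\,dw,\qquad C_f:=\int_{[-M,M]^d}|\hat f(w)|\,dw<\infty. \tag{1.1}$$

We assume $C_f>0$, since otherwise $f=0$, and we put

$$C_D:=\sup_{x\in D}\|x\|_1=\sup_{x\in D}\ \sup_{y\in[-1,1]^d}|x\cdot y|.$$

Mean square estimates for approximating such functions by deep ReLU networks were given in [5, 11]. Chen and Liu [4, Theorem 1.3] obtained a uniform error below $\epsilon$ with $O(\log(C_DM)\log^2(1/\epsilon))$ layers and

$$O\Big(\frac{dC_f^2}{\epsilon^2}\,\log(C_DM)\,\log^3\frac1\epsilon\,\log\Big(C_DM+\log\frac{C_f}{\epsilon}\Big)\log^2\frac{C_f}{\epsilon}\Big) \tag{1.2}$$

nodes. Here and below $\log t$ stands for $\ln\max(e,t)$, so that such bounds make sense for all values of the parameters, while $\ln$ and $\log_2$ have their usual meanings.

The proof in [4] has two stages. First, $f$ is approximated by a sum of sinusoids. This uses Taylor expansion, Warren's bound on sign patterns of polynomials [19], and a uniform convergence theorem based on the fat-shattering dimension [2]. Second, each sinusoid is approximated by a network taken from [5]. The recent uniform estimates of Ma and Yang [9] for spectral Barron functions also approximate first by sinusoids and then by networks.

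Closest to this note is the approach of Bresler and Nagaraj [3], who write the cosine as an average of a family of trapezoidal waves composed with sawtooth functions; see also [17]. Liao, Ming and Yu [8, Theorem 3.6] combine that representation with Rademacher complexity to obtain uniform estimates for spectral Barron functions on the cube.

We use only the shifts of one function, the triangle wave

$$T(t):=1-4\operatorname{dist}(t,\mathbb Z).$$

It is even, $1$-periodic and $4$-Lipschitz, with values in $[-1,1]$. Such waves replace sines and cosines in the bases studied in [6, 15]. Recovering an exponential from the shifts of a periodic function is a device of Mhaskar and Micchelli [10], which Siegel and Xu [16] used for estimates in Hilbert space norms. Our sampling step is a variant of the argument of Rahimi and Recht [13] (see [14] for general periodic functions), with a direct comparison of volumes in place of a net. The contribution of this note is to combine these known ideas so that neither empirical process theory nor any approximation of sinusoids is needed. They give the following decomposition.

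**Lemma 1.1.** *Let $f$ be as in (1.1), let $\epsilon>0$, and let $n$ be an integer with*

$$n>50\,\frac{dC_f^2}{\epsilon^2}\,\ln\Big(2+\frac{80\,C_DMC_f}{\epsilon}\Big). \tag{1.3}$$

*Then there are $w_1,\dots,w_n\in[-M,M]^d$ and $b_1,\dots,b_n\in[0,1]$ such that*

$$\sup_{x\in D}\Big|f(x)-\frac{\pi^2C_f}{4n}\sum_{j=1}^nT(w_j\cdot x+b_j)\Big|<\epsilon. \tag{1.4}$$

In a *deep ReLU network*, each hidden node applies $\sigma(t)=\max(t,0)$ to an affine function of the preceding layer, and the output is an affine function of the last hidden layer. We count hidden layers and hidden nodes. A triangle wave is computed without error by the familiar folding construction [12, 18], which we prove in the following form.

**Lemma 1.2.** *Let $L:=\lceil\log_2(1+C_DM)\rceil+2$. For $w\in[-M,M]^d$ and $b\in[0,1]$, there is a ReLU network with $L$ layers of two nodes each whose output equals $T(w\cdot x+b)$ for all $x\in D$.*

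Place the $n$ networks for the waves in (1.4) side by side, add their outputs, and multiply by $\pi^2C_f/(4n)$. This proves the main theorem.

**Theorem 1.3.** *Let $f$ be as in (1.1), let $\epsilon>0$, and let $n$ be the least integer satisfying (1.3). There is a deep ReLU network $\tilde X_\epsilon$ with $L=\lceil\log_2(1+C_DM)\rceil+2$ layers and $2nL$ nodes such that*

$$\sup_{x\in D}|f(x)-\tilde X_\epsilon(x)|<\epsilon.$$

This contains the theorem of Chen and Liu, with universal constants. If $\epsilon>C_f$, the zero network suffices, because $|f|\le C_f$. If $\epsilon\le C_f$, we use

$$\ln(2+80uv)\le 5+\log u+\log v\le 7\log u\,\log v\qquad(u,v\ge0).$$

It shows that $\tilde X_\epsilon$ has $O(\log(C_DM))$ layers and

$$O\Big(\frac{dC_f^2}{\epsilon^2}\,\log^2(C_DM)\,\log\frac{C_f}{\epsilon}\Big)$$

nodes. Thus the depth bound improves by the factor $\log^2(1/\epsilon)$, and (1.2) improves by at least the factor $\log^3(1/\epsilon)\log(C_f/\epsilon)$.

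## 2. Proofs of Lemmas 1.1 and 1.2

We write $\Re z$ for the real part of $z$, $\operatorname{vol}$ for Lebesgue measure, and $B_r:=\{y\in\mathbb R^d:\|y\|_1\le r\}$.

**Lemma 2.1.** (Hoeffding [7]) *If $Z_1,\dots,Z_n$ are independent copies of a random variable $Z$ with values in $[-1,1]$, then for every $s>0$,*

$$\Pr\Big[\Big|\frac1n\sum_{j=1}^nZ_j-\mathrm E\,Z\Big|>s\Big]\le 2e^{-ns^2/2}.$$

A Lipschitz function that is large at one point is large on a whole ball. This turns Lemma 2.1 into a uniform estimate.

**Lemma 2.2.** *Let $\Lambda,s>0$, let $\phi:\mathbb R\to[-1,1]$ be $\Lambda$-Lipschitz, and let $(w,b)$ be a random point of $[-M,M]^d\times[0,1]$. For every integer $n>2ds^{-2}\ln(2+4\Lambda C_DM/s)$, there are points $(w_1,b_1),\dots,(w_n,b_n)$ of this set such that*

$$g(x):=\frac1n\sum_{j=1}^n\phi(w_j\cdot x+b_j)-\mathrm E\,\phi(w\cdot x+b)$$

*satisfies $|g(x)|\le 2s$ for all $x\in D$.*

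*Proof.* Let the $(w_j,b_j)$ be independent copies of $(w,b)$. For every outcome,

$$|g(x)-g(y)|\le 2\Lambda M\|x-y\|_1,\qquad x,y\in\mathbb R^d.$$

Put $\delta:=s/(2\Lambda M)$ and $S:=\{y\in B_{C_D+\delta}:|g(y)|>s\}$. The assumption on $n$ says that $e^{ns^2/2}>2^d(1+C_D/\delta)^d$. By Fubini's theorem and Lemma 2.1,

$$\mathrm E\operatorname{vol}(S)\le 2e^{-ns^2/2}\operatorname{vol}(B_{C_D+\delta})=2e^{-ns^2/2}\Big(1+\frac{C_D}{\delta}\Big)^d\operatorname{vol}(B_\delta)<\operatorname{vol}(B_\delta).$$

Fix an outcome with $\operatorname{vol}(S)<\operatorname{vol}(B_\delta)$. For any $x\in D$, the ball $x+B_\delta$ lies in $B_{C_D+\delta}$ and is too large to lie in $S$. It therefore contains a point $y$ with $|g(y)|\le s$, and so $|g(x)|\le s+2\Lambda M\delta=2s$. □

*Proof of Lemma 1.1.* The wave $T$ has mean zero over a period, and integration by parts gives

$$\int_0^1T(u)e^{-2\pi iu}\,du=2\int_0^{1/2}(1-4u)\cos(2\pi u)\,du=\frac4{\pi^2}.$$

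Hence, by periodicity, for all $t\in\mathbb R$,

$$\int_0^1T(t+b)\,db=0,\qquad \int_0^1T(t+b)e^{-2\pi ib}\,db=\frac4{\pi^2}e^{2\pi it}. \tag{2.1}$$

The function

$$p(w,b):=\frac{|\hat f(w)|+\Re\big(\hat f(w)e^{-2\pi ib}\big)}{C_f}$$

is a probability density on $[-M,M]^d\times[0,1]$, since it is nonnegative and its integral in $b$ is $|\hat f(w)|/C_f$. Let $(w,b)$ have this density. Integrating first in $b$ and using (2.1), we get for $x\in D$

$$\frac{\pi^2C_f}{4}\,\mathrm E\,T(w\cdot x+b)=\Re\int_{[-M,M]^d}\hat f(w)e^{2\pi iw\cdot x}\,dw=f(x). \tag{2.2}$$

Apply Lemma 2.2 with $\phi=T$, $\Lambda=4$ and $s=\epsilon/(5C_f)$. Its condition on $n$ is exactly (1.3). By (2.2), the left side of (1.4) is at most $(\pi^2C_f/4)\cdot2s=\pi^2\epsilon/10<\epsilon$. □

*Proof of Lemma 1.2.* Put $K:=L-2$. For $x\in D$ define

$$t_0:=|w\cdot x+b|,\qquad t_k:=|t_{k-1}-2^{K-k}|\quad(1\le k\le K+1).$$

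Then $t_0\le C_DM+1\le 2^K$. For a positive integer $m$, the map $t\mapsto|t-m|$ sends $[0,2m]$ into $[0,m]$. It also preserves the value of $T$, because $T$ is even and $1$-periodic. Hence $t_K\in[0,1]$ and $T(t_K)=T(w\cdot x+b)$. On $[0,1]$ we have $T(t)=4|t-\tfrac12|-1$, so

$$T(w\cdot x+b)=4t_{K+1}-1.$$

Since $|u|=\sigma(u)+\sigma(-u)$, each of the $L$ absolute values $t_0,\dots,t_{K+1}$ takes one layer of two nodes. □

**Remark 2.3.** Although it is not needed above, the frequency decomposition lemma [4, Lemma 1.1] also follows from Lemma 2.2. Let $w$ have density $|\hat f|/C_f$, and define $b\in[0,1)$ by $\hat f(w)=|\hat f(w)|e^{2\pi ib}$. Then $f(x)=C_f\,\mathrm E\cos(2\pi(w\cdot x+b))$ on $D$. Take $\phi(t)=\cos(2\pi t)$, $\Lambda=2\pi$ and $s=\epsilon/(3C_f)$. Since $18<50$ and $24\pi<80$, every $n$ satisfying (1.3) is admissible, and

$$\sup_{x\in D}\Big|f(x)-\frac{C_f}{n}\sum_{j=1}^n\cos\big(2\pi(w_j\cdot x+b_j)\big)\Big|\le\frac{2\epsilon}3.$$

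The addition formula turns the approximant into a combination of the functions $\cos(2\pi w_j\cdot x)$ and $\sin(2\pi w_j\cdot x)$. The absolute values of its coefficients sum to at most $\sqrt2\,C_f$.

## 3. Conclusions

The uniform approximation theorem for bandlimited functions follows from one Fourier coefficient of the triangle wave, Hoeffding's inequality with a comparison of volumes, and repeated absolute values. Sampling is the only source of error. Consequently, higher accuracy requires only a wider network, while the depth is determined by the product $C_DM$.
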